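# Standard Errors for Assignment Lotteries with Arbitrary Preferences and Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotteries for school seats, internships and housing are widely used as natural experiments. Because seats are limited, one applicant's draw can change the assignment of everyone who comes later. The usual asymptotic theory controls this dependence by fixing the set of schools and letting each grow large. We show that under random serial dictatorship no assumption on the market is needed. For any preferences and capacities, the covariance matrix of the assignment indicators of $N$ applicants has operator norm $O(\log N)$. If each applicant lists at most $L$ schools, removing any one applicant changes $O(L^2\log^2N)$ assignments in expectation. Consequently, under overlap, Horvitz–Thompson estimators of school effects converge at rate $\sqrt{\log N/N}$ in every market, and a version of the variance estimator of Klosin and Roth (2026) is consistent for an upper bound on their variance. We also prove a Berry–Esseen bound. It justifies normal confidence intervals when lists are short and the average applicant has at most $N^{1/2-\epsilon}$ competitors, and the exponent $1/2$ cannot be improved.

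## 1 Introduction

Scarce positions are often allocated by lottery, and researchers use the resulting variation to estimate causal effects. Since the rules are public, the distribution of assignments given the applications is known. This makes lotteries a natural setting for design-based inference, which holds the applicants, their rankings and their potential outcomes fixed.

With one oversubscribed school, the lottery is a completely randomized experiment. Inference then rests on three facts: the estimator converges at rate $N^{-1/2}$, an upper bound on its variance can be estimated consistently, and its distribution is approximately normal.

With many schools, the basic procedure is *random serial dictatorship* (RSD). Students are placed in a uniformly random order, and each takes her favorite school that still has a seat. This is also the outcome of deferred acceptance with a single lottery and no priorities. Assignments are now dependent in a complicated way. A student who takes the last seat at one school pushes someone to a second school, where she may push out a third student, and so on. Such a chain can run through the entire market, even if everyone lists only two schools.

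Klosin and Roth (2026) propose a variance estimator for general designs, and name centralized assignment as one of its intended applications. Their estimator is conservative in expectation. Its consistency, and that of the point estimator, are proved under high-level conditions, the first of which bounds the operator norm of the covariance matrix of the assignment indicators. They leave central limit theorems for complicated designs as an open problem. To our knowledge, none of these properties has been established for assignment lotteries with unrestricted preferences and capacities.

This leads to the question we study: is a lottery among $N$ students always an experiment of size roughly $N$, whatever they apply to? We show that for RSD the answer is yes.

Our first main result (Proposition 3.1) states that if $\mu_i$ is the assignment of student $i$, then for arbitrary scores $f_i(s)$,

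$$\operatorname{Var}\Big(\sum_i f_i(\mu_i)\Big)\le c\,\log N\sum_{i,s}f_i(s)^2 ,$$

where $c$ is an absolute constant. Independent assignments would satisfy this inequality with $1$ in place of $c\log N$. Preferences, capacities, list lengths and the number of schools are all unrestricted. Our second main result (Proposition 3.2) shows that short lists force short chains. With lists of length at most $L$, the number of students displaced by any given student has mean $O(L^2\log^2N)$ and an exponential tail.

We then turn to inference. Section 4 shows that a thresholded version of the Klosin–Roth estimator concentrates around its expectation in every market. Section 5 gives a normal approximation whose error is of order $\bar d/\sqrt N$, up to powers of $L$ and $\log N$, where $\bar d$ measures the average number of competitors per student. We construct markets in which $\bar d$ exceeds $\sqrt N$ only by logarithmic factors and a nominal 95% normal interval misses at least 15% of the time. Section 6 gives conditions that remove the logarithm from Proposition 3.1. It also shows that no comparable result holds with school-specific priorities, under which a whole market can reduce to one coin flip.

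**Related Literature.** The closest work is Klosin and Roth (2026), whose framework and variance bound we use. Aronow and Samii (2017), Harshaw, Middleton and Sävje (2026) and Park and Wager (2026) give other conservative variance estimators for general designs. Our contribution is to control the dependence in a design that has no evident local or block structure.

Abdulkadiroğlu, Angrist, Narita and Pathak (2017) showed how to use centralized assignment for program evaluation. Their approximations, like those of Agarwal and Somaini (2018) and Chen (2026), concern a fixed set of growing schools whose admission cutoffs converge. Those papers allow priorities, which we mostly do not. We allow any number of schools of any size, so cutoffs may remain random. Rejection chains with short lists have been studied for randomly generated preferences by Kojima and Pathak (2009), and RSD in a similar setting by Hassidim, Mansour and Vardi (2016). Our preferences are worst-case. In that respect Proposition 3.2 resembles the stability theorem of Censor-Hillel, Haramaty and Karnin (2016) for random greedy independent sets.

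The proofs borrow several ideas. The rearrangement in Lemma A.1 is a form of Schützenberger's promotion (see Stanley, 2009). Lemma A.2 applies the entropic independence argument of Anari, Jain, Koehler, Pham and Vuong (2022) to a stable polynomial. Bounding the drift of a chain by the information it loses is analogous to entropy–speed inequalities for reversible walks (Varopoulos, 1985). Lemma B.2 adapts Chatterjee's (2008) version of Stein's method.

## 2 Set-up

**The market.** There are $N\ge4$ students and finitely many schools, each with an integer capacity. Student $i$ strictly ranks some of the schools, followed by an outside option of unlimited capacity. We call these her *options*. Let $L\ge1$ be the largest number of schools on any list, and let $d_s$ be the number of students who list school $s$. Students draw independent uniform lottery numbers $U_i$ and are served in increasing order. Student $i$ receives $\mu_i$, her favorite option with a free seat at her turn.

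Given real scores $f_i(s)$, one for each student and each of her options, write

$$F=\sum_if_i(\mu_i),\qquad \|f\|^2=\sum_{i,s}f_i(s)^2,\qquad \|f\|_\infty=\max_{i,s}|f_i(s)|.$$

**The estimator.** As in Klosin and Roth (2026), items $k=1,\dots,K$ index potential outcomes. Item $k$ consists of a student $i(k)$ and a set $B_k$ of her options, and different items of one student have disjoint sets. The fixed number $Y_k$ is a signed multiple of her potential outcome when assigned to $B_k$. It is observed when $W_k=1\{\mu_{i(k)}\in B_k\}$ equals one. The probabilities $\pi_k=P(W_k=1)$ and $\pi_{kk'}=P(W_k=W_{k'}=1)$ can be obtained by rerunning the lottery, and we treat them as known. The estimand and its Horvitz–Thompson estimator are

$$\tau=\frac1K\sum_kY_k,\qquad \hat\tau=\frac1K\sum_k\frac{W_k}{\pi_k}Y_k .$$

Let $\xi_k=W_k/\pi_k-1$ and $V=(v_{kk'})=\operatorname{Cov}(\xi)$, so that $\operatorname{Var}(\hat\tau)=Y'VY/K^2$. The *width* of item $k$ is the size of $B_k$ or of its complement among the student's options, whichever is smaller.

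**Example 1 (One school).** If everyone lists the same single school, RSD is complete randomization. The two items of each student have width one.

**Example 2 (Particular schools).** The researcher may compare one school with another, the first choice with anything else, or any seat with no seat. In each case the width is one, however long the lists are.

**Example 3 (School sectors).** The researcher may group the schools into sectors, such as charter and traditional. The width is then at most $L$.

**Assumption 1.** For fixed positive constants $\underline\pi,\bar Y,w,c_0$:

1. (Overlap) $\pi_k\ge\underline\pi$ for all $k$, and $K\ge c_0N$.
2. (Bounded outcomes) $|Y_k|\le\bar Y$ for all $k$.
3. (Bounded width) Every item has width at most $w$.

Students for whom overlap fails can be left out of the estimand while remaining in the market. Each student has at most $1/\underline\pi$ items, so $K$ is of order $N$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. We write $a\lesssim_A b$ if $c$ may depend on the constants in Assumption 1 and on the threshold $\gamma$ of Section 4.

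## 3 Dependence in the lottery

**The covariance bound.** Our first result holds for all markets and does not use Assumption 1.

**Proposition 3.1.** *For all preferences, capacities and scores,*

$$\operatorname{Var}(F)\lesssim\|f\|^2\log N .$$

*Equivalently, the covariance matrix of the indicators $1\{\mu_i=s\}$ has operator norm $\lesssim\log N$.*

This verifies the operator-norm condition of Klosin and Roth (2026, Assumption 1) at a nearly parametric rate.

**Corollary 3.1.** *Under Assumption 1, in every market,*

$$\|V\|_{op}\lesssim w\,\underline\pi^{-3}\log N\qquad\text{and}\qquad\operatorname{Var}(\hat\tau)\lesssim_A\frac{\log N}{N}.$$

Example 1 shows that the rate cannot be improved by more than the logarithm.

**Displacement chains.** Let $T_i$ be the number of other students whose assignment changes when student $i$ is deleted from the lottery order. For a particular order, $T_i$ can be as large as $N-1$. Suppose each school has one seat, student $0$ lists school $1$, and student $j\ge1$ lists schools $j$ and $j+1$. In the order $0,1,2,\dots$, student $0$ displaces everyone. The next result shows that no choice of short lists and capacities can make long chains likely.

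**Proposition 3.2.** *There is an absolute constant $c>0$ such that, for every market, every student $i$ and every $y>0$,*

$$E[T_i]\lesssim L^2\log^2N,\qquad P\big(T_i>yL^2\log^2N\big)\le2e^{-cy}.$$

Some dependence on $L$ is necessary. If everyone ranks the same $N$ one-seat schools in the same order, then $E[T_i]=(N-1)/2$.

**Intuition.** At each link of a chain, two students compete for the last seat at a school $s$. The link changes $F$ by $f_{\text{winner}}(s)-f_{\text{loser}}(s)$, and the loser carries the chain onward. If the student who starts the chain is chosen uniformly, the winner and loser at each link turn out to be exchangeable, so every link has mean zero.

Knowing who started the chain breaks this symmetry only to the extent that it tells us who is carrying the chain now. An observer who sees which seats are taken, but not who takes them, loses some of this information whenever the chain changes hands. Each unit of asymmetry therefore uses up information, and the initial supply is limited.

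The difficulty is that information can return. Students are drawn without replacement, so later arrivals reveal something about who took earlier seats. We show that the observer's posterior for the set of unserved students has a stable generating polynomial. As a result, at most a fraction $1/m$ of the lost information returns at a step with $m$ students left. Summing $1/m$ produces the logarithm.

## 4 Variance estimation

In an arbitrary market some $\pi_{kk'}$ may be positive but tiny, and the joint unobservability graph of Klosin and Roth (2026) may be connected. We therefore use their clustered estimator, treating rarely observed pairs as unobservable.

Partition the items into $C\ge2$ cells of size at most $\bar n$. One can always take one cell per student. Set $b_{kk'}=v_{kk'}+1$ for items in the same cell, and $b_{kk'}=v_{kk'}-1/(C-1)$ otherwise. Fix $\gamma\in(0,1)$, and let $\mathcal E$ be the set of ordered pairs in different cells with $\pi_{kk'}<\gamma\pi_k\pi_{k'}$. Define

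$$\widehat V=\frac1{K^2}\sum_{(k,k')\notin\mathcal E,\ \pi_{kk'}>0}b_{kk'}\frac{W_kW_{k'}}{\pi_{kk'}}Y_kY_{k'}+\frac1{K^2}\sum_{(k,k')\in\mathcal E}|b_{kk'}|\frac{W_k}{\pi_k}Y_k^2 .$$

If the cells are the connected components of the joint unobservability graph and $\mathcal E$ is empty, this is their connected components estimator. Let $\tau_c$ be the sum of the $Y_k$ in cell $c$, and let $\bar\tau$ be the average of the $\tau_c$.

**Proposition 4.1.** *Under Assumption 1, in every market,*

$$E[\widehat V]=\operatorname{Var}(\hat\tau)+\frac{C}{K^2(C-1)}\sum_c(\tau_c-\bar\tau)^2+\frac1{2K^2}\sum_{(k,k')\in\mathcal E}|b_{kk'}|(Y_k+Y_{k'})^2 .$$

*Moreover, with $\kappa_*=\min\{\sqrt{N\log N},\,L^2\log^2N\}$,*

$$N\operatorname{sd}(\widehat V)\lesssim_A(\bar n+\log N)\sqrt{\frac{\kappa_*\log^3N}{N}} .$$

The expectation formula is essentially that of Klosin and Roth. The new part is the second display, which replaces their assumption on fourth-order assignment probabilities. Its right side tends to zero in every sequence of markets if $\bar n\le N^{1/5}$.

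## 5 Normal approximation

Define

$$\bar d=1+\frac1N\sum_sd_s^2 .$$

Apart from the added one, this is the average over students of the total number of applications received by the schools on their lists. A school with at least $d_s$ seats turns nobody away, so it can be treated as an outside option and omitted from the sum. Let $d_W$ denote the Wasserstein-1 distance.

**Proposition 5.1.** *For every market and all scores with $\sigma^2=\operatorname{Var}(F)>0$,*

$$d_W\Big(\frac{F-EF}{\sigma},\,\mathcal N(0,1)\Big)\lesssim\frac{N\bar d\,\|f\|_\infty^3}{\sigma^3}\,L^6\log^9N .$$

Combining this with Proposition 4.1 gives confidence intervals. Write $\widehat V_+=\max\{\widehat V,0\}$.

**Corollary 5.1.** *Consider any sequence of markets satisfying Assumption 1, with $\bar n\le N^{1/5}$ and $\liminf N\operatorname{Var}(\hat\tau)>0$.*

1. *We have $\widehat V/E[\widehat V]\to_p1$, and $\hat\tau\pm(\widehat V_+/\alpha)^{1/2}$ has asymptotic coverage at least $1-\alpha$.*
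2. *If also $\bar dL^6\log^9N=o(\sqrt N)$, then $\hat\tau$ is asymptotically normal, and $\hat\tau\pm z_{1-\alpha/2}\widehat V_+^{1/2}$ has asymptotic coverage at least $1-\alpha$. Coverage tends to $1-\alpha$ if $E[\widehat V]/\operatorname{Var}(\hat\tau)\to1$.*

One might expect normality whenever each school receives a vanishing share of the applications. This is false, because many small schools can be arranged to fill almost simultaneously and act as one large school.

**Proposition 5.2.** *There is a sequence of markets with $L=O(\log\log N)$ and $\max_sd_s=O(\sqrt N\log^2N)$ in which the number $F$ of students from a fixed group who obtain a seat has $\sigma^2\asymp N$ and*

$$\liminf P\big(|F-EF|>1.96\,\sigma\big)\ge0.15 .$$

The threshold $\sqrt N$ for $\bar d$ is therefore sharp up to logarithmic factors.

## 6 Extensions

### 6.1 Removing the logarithm

The logarithm in Proposition 3.1 arises only from schools that fill near the very end of the lottery. Run the lottery without student $i$, and let $r_{is}$ be the number of students in that lottery who are still unserved just before the last seat at $s$ is taken. Set $r_{is}=N$ if no such step occurs.

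**Proposition 6.1.** *For every market and all scores,*

$$\operatorname{Var}(F)\lesssim\sum_{i,s}f_i(s)^2\,E\big[\log^2(eN/r_{is})\big].$$

The expectation is bounded if, outside an event of probability $O(1/\log^2N)$, the school either never fills or fills while a fixed fraction of students remain. It is also bounded if $d_s$ is bounded, since $P(r_{is}\le r)\le d_sr/(N-1)$ for $r<N$. If every school meets one of these conditions uniformly, Corollary 3.1 holds without the logarithm.

### 6.2 Priorities

Suppose first that students are divided into $J$ tiers common to all schools, such as seniority classes. Tiers are served in a fixed order, with a lottery within each.

**Corollary 6.1.** *With $J$ common tiers, Proposition 3.2 holds with $JL^2$ in place of $L^2$, and $\operatorname{Var}(F)\lesssim N\|f\|_\infty^2J^2L^4\log^4N$.*

School-specific priorities are different. The following example uses a rejection cycle of the kind studied by Kesten (2010).

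**Example 4 (A market that is one coin flip).** There are $n\ge2$ one-seat schools, indexed modulo $n$. Student $j\in\{1,\dots,n\}$ ranks school $j+1$ above school $j$ and has priority at school $j$. Student $0$ lists only school $1$ and has no priority. Seats are assigned by student-proposing deferred acceptance, with ties broken by a single lottery.

If student $n$ has a better draw than student $0$, then students $1,\dots,n$ all receive their first choices. Otherwise student $n$ claims school $n$, student $n-1$ claims school $n-1$, and so on, until all receive their second choices. Each of these students has each assignment with probability $1/2$. Yet one of the two potential outcomes is observed for nobody, so their average difference cannot be estimated consistently.

## 7 Conclusion

Up to a logarithm, random serial dictatorship satisfies the same worst-case variance bound as independent assignment, whatever the preferences and capacities. Conservative standard errors can be estimated consistently in every market, and normal intervals are valid when lists are short and competition is not too concentrated.

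Several questions remain. We do not know whether the logarithm in Proposition 3.1 is necessary. We have not optimized the constants or the powers of $L$ and $\log N$, so the bounds are not intended as numerical guarantees. Finally, Example 4 shows that any extension to school-specific priorities must restrict the market, and it would be useful to find the weakest restriction that suffices.

## A The displacement chain

The students and seats left after some students have been served form a market, which we call a *residual market*. In this appendix we fix any market with $n\le N$ students, so that the results apply to all residual markets.

For a vector $q$ of remaining seats, the *demand* $\delta_i(q)$ is the favorite available option of student $i$. Two students *collide at $q$* if they demand the same school and it has exactly one seat left.

Let $(I_0,\dots,I_{n-1})$ be a uniformly random order. The *full run* serves everyone. The *base run* omits $I_0$ and serves $I_t$ at step $t$. Let $S_t$ be the option taken at step $t$ of the base run, and let $q_t$ be the seats left afterwards. Note that $q_t$ is a function of $S_1,\dots,S_t$.

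Define the *carrier* $X_t$ as follows. Set $X_0=I_0$. Let $\chi_t$ indicate that $X_{t-1}$ and $I_t$ collide at $q_{t-1}$, and put

$$(J_t,X_t)=\begin{cases}(X_{t-1},I_t)&\text{if }\chi_t=1,\\ (I_t,X_{t-1})&\text{if }\chi_t=0.\end{cases}$$

In both cases $\delta_{J_t}(q_{t-1})=S_t$. Serving $J_1,\dots,J_t$ in order therefore also produces $S_1,\dots,S_t$.

**Lemma A.1.** *For each $0\le t\le n-1$:*

*(a) In the full run, $J_u$ receives $S_u$ for all $u\le t$, and $X_t$ receives $\delta_{X_t}(q_t)$.*

*(b) The order $(J_1,\dots,J_t,X_t,I_{t+1},\dots,I_{n-1})$ is uniformly distributed.*

*Proof.* Both claims hold at $t=0$. Assume them at $t-1$.

(a) When $I_t$ arrives in the full run, the remaining seats are $q_{t-1}$ less one seat at $s=\delta_{X_{t-1}}(q_{t-1})$. If $\chi_t=0$, then $S_t$ is still available and $I_t$ takes it. Also, $s$ has a seat in $q_t$, so it is still the carrier's demand. If $\chi_t=1$, then $s=S_t$ and the remaining seats are exactly $q_t$. Thus $J_t$ holds $S_t$, and $X_t=I_t$ takes her demand at $q_t$.

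(b) Passing from $t-1$ to $t$ exchanges the entries in positions $t$ and $t+1$, unless they collide at the seat vector left by the first $t-1$ entries. Collision is symmetric, so this map is an involution on the set of orders. ∎

By (b), $(X_{t-1},I_t)$ is exchangeable given $S_1,\dots,S_{t-1}$. By (a), the displaced students are exactly the $I_t$ with $\chi_t=1$, and each is strictly worse off in the full run. Let $Z$ be the total score in the full run minus that in the base run. Then $Z=\sum_{t=1}^nG_t$, where

$$G_t=\chi_t\big[f_{X_{t-1}}(S_t)-f_{I_t}(S_t)\big]\quad(t<n),\qquad G_n=f_{X_{n-1}}\big(\delta_{X_{n-1}}(q_{n-1})\big).$$

Let $P^{-i}$ denote the lottery without student $i$. By (b), given $X_{t-1}=i$, the sequence $S_1,\dots,S_t$ has its law under $P^{-i}$. Hence

$$P(\chi_t=1,X_{t-1}=i,S_t=s)\le\tfrac1nP^{-i}(s\text{ fills at step }t).$$

By exchangeability, and because $X_{n-1}$ is uniform,

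$$E[G_t^2]\le\frac4n\sum_{i,s}f_i(s)^2P^{-i}(s\text{ fills at step }t)\quad(t<n),\qquad E[G_n^2]\le\frac{\|f\|^2}n. \tag{1}$$

We will also use a *restart property*. Given $I_0,\dots,I_t$, the rest of the chain is distributed as the chain started by $X_t$ in the market with seats $q_t$ and students $X_t,I_{t+1},\dots,I_{n-1}$.

**Information about the initial student.** Let $H$ be a function of $I_0$, and define

$$\eta_t=E[H\mid S_1,\dots,S_t,X_t],\qquad \zeta_t=E[H\mid S_1,\dots,S_{t-1},X_{t-1},I_t].$$

Both $\eta_{t-1}$ and $\eta_t$ are conditional expectations of $\zeta_t$. We consider two cases:

- the *quadratic case*, with $\phi(y)=y^2$ and $\rho(y)=y$;
- the *entropy case*, with $H\ge0$, $\phi(y)=y\log y$ and $\rho(y)=\sqrt y$.

**Lemma A.2.** *In both cases, for $1\le t\le n-1$,*

$$E\phi(\zeta_t)-E\phi(\eta_{t-1})\le\frac{E\phi(H)-E\phi(\eta_{t-1})}{n-t}.$$

*Proof.* A real polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. We use two standard facts (Gårding, 1959; see also Borcea, Brändén and Liggett, 2009). First, the derivative of a stable polynomial in a direction with nonnegative coordinates is stable or zero. Second, if $g$ is stable and homogeneous of degree $m\ge1$ with nonnegative coefficients, then $g^{1/m}$ is concave on the nonnegative orthant.

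Condition on $S_1,\dots,S_{t-1}$ and $X_{t-1}=x$. Let $R=\{I_t,\dots,I_{n-1}\}$, which has size $m=n-t$, and let $A_u=\{i\ne x:\delta_i(q_{u-1})=S_u\}$. By Lemma A.1(b), $(J_1,\dots,J_{t-1})$ is uniform over sequences of distinct students with $J_u\in A_u$. Therefore

$$g(z):=E\prod_{i\in R}z_i\ \propto\ \prod_{u<t}\Big(\sum_{i\in A_u}\frac{\partial}{\partial z_i}\Big)\prod_{i\ne x}z_i ,$$

so $g$ is stable. Put $p_i=P(I_t=i)=P(i\in R)/m$. Bounding $g^{1/m}$ by its tangent plane at $(1,\dots,1)$ gives $g(z)\le(\sum_ip_iz_i)^m$ for $z\ge0$.

Consider the entropy case. We may assume $\eta_{t-1}>0$, since otherwise $H=0$ on the conditioning event. Let $Q$ be the conditional law reweighted by $H/\eta_{t-1}$, and let $p_i'=Q(I_t=i)$. Set $z_i=p_i'/p_i$, with $z_i=0$ if $p_i=0$. Then $\zeta_t=\eta_{t-1}z_{I_t}$ and $g(z)\le1$.

Both $H$ and the conditioning event depend only on $I_0,\dots,I_{t-1}$. Thus $I_t$ is still uniform on $R$ under $Q$, and $Q(i\in R)=mp_i'$. The variational inequality for relative entropy gives

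$$\mathrm{KL}(Q\|P)\ge E_Q\sum_{i\in R}\log z_i-\log g(z)\ge m\sum_ip_i'\log z_i .$$

Multiplying by $\eta_{t-1}$ and averaging over the conditioning proves the entropy case. For the quadratic case, apply this result to $1+\epsilon H$, divide by $\epsilon^2$, and let $\epsilon\to0$. ∎

**Lemma A.3.** *(a) For any $H$, there are $D_t\ge0$ such that, for $1\le t\le n-1$,*

$$|E[HG_t]|\le\big(D_t\,E[G_t^2]\big)^{1/2},\qquad \sum_{u\le t}D_u\lesssim E[H^2]\log\frac{en}{n-t}.$$

*(b) For $H=n1\{I_0=i\}$, there are $D_t\ge0$ such that, for $1\le t\le n-1$,*

$$|E[HG_t]|\le\big(D_t\,E[HG_t^2]\big)^{1/2},\qquad\sum_{u<n}D_u\lesssim\log^2(en).$$

*Proof.* Use the quadratic case for (a) and the entropy case for (b). Put

$$\Theta=E\phi(H)-\phi(EH),\qquad a_t=E\phi(\zeta_t)-E\phi(\eta_{t-1}),\qquad a_t'=E\phi(\zeta_t)-E\phi(\eta_t).$$

Lemma A.2, Jensen's inequality and telescoping give

$$a_t\le\frac{\Theta}{n-t},\qquad\sum_{u\le t}a_u'\le\Theta+\sum_{u\le t}a_u. \tag{2}$$

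We also have

$$E[(\rho(\zeta_t)-\rho(\eta_{t-1}))^2]\le a_t,\qquad E[(\rho(\zeta_t)-\rho(\eta_t))^2]\le a_t'. \tag{3}$$

These are equalities in the quadratic case. In the entropy case they follow from $y\log(y/y')-y+y'\ge(\sqrt y-\sqrt{y'})^2$.

Given $S_1,\dots,S_{t-1}$, write $\rho(\eta_{t-1})=h(X_{t-1})$. On $\{\chi_t=1\}$, both $X_t$ and $S_t$ are determined by $I_t$, so we can write $\rho(\eta_t)=h'(I_t)$. Condition further on the set $\{X_{t-1},I_t,\dots,I_{n-1}\}$. By Lemma A.1(b), $(X_{t-1},I_t)$ is a uniform ordered pair from this set of $n-t+1$ students.

Call the members who demand a given school with one seat left a *queue*. In a queue with at least three members, average the inequality

$$(h(i)-h(j))^2\le2(h(i)-h'(l))^2+2(h(j)-h'(l))^2$$

over the members $l\notin\{i,j\}$. Summing over ordered pairs gives

$$\sum_{i\ne j}(h(i)-h(j))^2\le4\sum_{i\ne l}(h(i)-h'(l))^2 .$$

In a queue with two members, the left side is at most $4\sum_ih(i)^2$. Sum over queues, and use (3) and $E[\rho(\eta_{t-1})^2]\le E[\rho(H)^2]$. This yields

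$$E\big[\chi_t(h(X_{t-1})-h(I_t))^2\big]\le8(a_t+a_t')+\frac{4E[\rho(H)^2]}{n-t}. \tag{4}$$

Let $\tilde\zeta_t$ be $\zeta_t$ with the arguments $X_{t-1}$ and $I_t$ exchanged, and define

$$D_t=E\big[\chi_t(\rho(\zeta_t)-\rho(\tilde\zeta_t))^2\big].$$

By exchangeability and (3), $E[(\rho(\tilde\zeta_t)-h(I_t))^2]\le a_t$. Hence $D_t$ is at most $6a_t$ plus three times the right side of (4). With (2), this gives

$$\sum_{u\le t}D_u\lesssim\big(\Theta+E[\rho(H)^2]\big)\log\frac{en}{n-t}.$$

The first factor is at most $2E[H^2]$ in (a), and equals $\log(en)$ in (b).

Finally, $G_t$ is a function of the variables on which $\zeta_t$ conditions. It vanishes unless $\chi_t=1$, and it changes sign when $X_{t-1}$ and $I_t$ are exchanged. Therefore

$$E[HG_t]=E[\zeta_tG_t]=\tfrac12E[(\zeta_t-\tilde\zeta_t)G_t].$$

Cauchy–Schwarz gives (a). For (b), first factor $\zeta_t-\tilde\zeta_t$ as a difference of squares, and use

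$$E\big[(\zeta_t^{1/2}+\tilde\zeta_t^{1/2})^2G_t^2\big]\le4E[\zeta_tG_t^2]=4E[HG_t^2].\qquad∎$$

## B Proofs

We write $i\in x$ if student $i$ is unserved in the residual market $x$. We write $x^{(i)}$ for the residual market at the start of her turn.

**Lemma B.1.** *Suppose $\sum_{i\in x}\psi_i(x)\le\sum_{i\in x}c_i(x)$ for every residual market $x$. Suppose also that $c_i(x)$ does not increase in expectation when a uniformly chosen student other than $i$ is served. Then, for the lottery started from any residual market $x_0$,*

$$E\sum_{i\in x_0}\psi_i(x^{(i)})\le\sum_{i\in x_0}c_i(x_0).$$

*Proof.* Let $x_0$ have $n$ students, and let $x_u$ be the market after $u$ steps. The left side equals $\sum_{u=0}^{n-1}(n-u)^{-1}E\sum_{i\in x_u}\psi_i(x_u)$. Student $i$ is in $x_u$ with probability $(n-u)/n$. Given this event, the first $u$ steps are those of a lottery without her. Each of the $n$ terms is therefore at most $n^{-1}\sum_ic_i(x_0)$. ∎

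**Proof of Proposition 3.1.** In a residual market $x$ with $n$ students, let $z_i(x)=E[Z\mid I_0=i]$ and $\|f\|_x^2=\sum_{i\in x}\sum_sf_i(s)^2$. Take $H=z_{I_0}(x)$. Each school fills at most once, so (1), Lemma A.3(a) and Cauchy–Schwarz give

$$E[H^2]=E[HZ]\lesssim\big(E[H^2]\,\|f\|_x^2\,n^{-1}\log N\big)^{1/2}.$$

Hence

$$\sum_{i\in x}z_i(x)^2\lesssim\|f\|_x^2\log N. \tag{5}$$

Let $\beta_i(x)=E_x[F\mid i\text{ is served first}]-E_x[F]$, and let $F^{-i}$ be the total score when $i$ is deleted. Conditioning on the students who precede $i$ shows that $E_x[F-F^{-i}]=E_x[z_i(x^{(i)})]$. Thus

$$\beta_i(x)=z_i(x)-E_x[z_i(x^{(i)})].$$

Jensen's inequality, (5) and Lemma B.1 with $\psi_i=z_i^2$ give

$$\sum_{i\in x}\beta_i(x)^2\lesssim\|f\|_x^2\log N. \tag{6}$$

Reveal the lottery order one student at a time. The Doob martingale of $F$ has increments $\beta_i(x^{(i)})$, so $\operatorname{Var}(F)=E\sum_i\beta_i(x^{(i)})^2$. A second application of Lemma B.1 completes the proof. ∎

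We record a tail bound for later use. By (6), the increments are bounded by some $b\lesssim\|f\|\sqrt{\log N}$, and their conditional variances sum to at most some $v\lesssim\|f\|^2\log^2N$. Freedman's (1975) inequality states that $P(|F-EF|\ge y)\le2\exp\{-y^2/(2v+2by)\}$. For a large absolute constant $c$, it gives

$$P\big(|F-EF|>c\|f\|\log^{3/2}N\big)\le N^{-7}. \tag{7}$$

**Proof of Corollary 3.1.** Each $W_k$ is a sum of at most $w$ assignment indicators, or one minus such a sum. Each student has at most $1/\underline\pi$ items. So for any vector $a$ we can write $a'\xi=F-EF$ with $\|f\|^2\le w\underline\pi^{-3}\|a\|^2$. Apply Proposition 3.1. ∎

**Proof of Proposition 3.2.** Work in any market with $n\le N$ students and lists of length at most $L$. Let $f_j(s)\in\{0,\dots,L\}$ be the number of options that $j$ prefers to $s$, and let $T=\sum_t\chi_t$. Every displaced student is strictly worse off, so $Z\ge T$. Also $|G_t|\le L\chi_t$ for $t<n$, and $G_n\le L$. By Lemma A.3(b) and Cauchy–Schwarz, $\bar T=E[T\mid I_0=i]$ satisfies

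$$\bar T\le L+cL\,\bar T^{1/2}\log N .$$

Hence $\bar T\le\kappa$, where $\kappa$ is an absolute constant times $L^2\log^2N$.

This bound holds for every market and every initial student. By the restart property and Markov's inequality, after any history the probability of at least $\lceil2\kappa\rceil$ further collisions is at most $1/2$. Thus $P(T\ge r\lceil2\kappa\rceil\mid I_0=i)\le2^{-r}$ for all integers $r\ge0$. Conditional on the students who precede $i$, the variable $T_i$ is such a $T$ in the market $x^{(i)}$. ∎

**Proof of Proposition 4.1.** Every pair with $\pi_{kk'}=0$ either lies in $\mathcal E$ or has $b_{kk'}=0$. Moreover $b_{kk'}<0$ on $\mathcal E$. Therefore

$$K^2E[\widehat V]=\sum_{k,k'}b_{kk'}Y_kY_{k'}+\sum_{\mathcal E}|b_{kk'}|(Y_k^2+Y_kY_{k'}).$$

The first sum is $Y'VY+\frac C{C-1}\sum_c(\tau_c-\bar\tau)^2$. Symmetrizing the second gives the expectation formula. We prove the bound on the standard deviation in three steps.

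*Step 1: few indicators change.* Call a collision *relevant* if it changes one of the displaced student's indicators $W_k$. Let $\ell$ count the relevant collisions in a chain, and let $\ell_i$ be this count for the chain that student $i$ starts at her turn. We claim that

$$\sum_iE[\ell_i^2]\lesssim_AN\kappa_*. \tag{8}$$

Say that student $j$ *switches* at step $t$ if $\delta_j(q_{t-1})$ and $\delta_j(q_t)$ would give her different indicators. Her demand only moves down her list. If she has $K_j$ items, she therefore switches at most $2wK_j$ times in any run.

A relevant collision at step $t$ implies that $X_t$ switches. By Lemma A.1(b), in a residual market $x$ with $n$ students,

$$\sum_{i\in x}E[\ell\mid I_0=i]=nE[\ell]\le\sum_{j\in x}\sum_tP^{-j}(j\text{ switches at step }t)\le2w\sum_{j\in x}K_j .$$

Lemma B.1 then gives $\sum_iE[\ell_i]\le2wK$.

Next fix any residual market and initial student. Before step $t$, let $n_t$ be the number of unserved students who collide with the carrier. Let $n_t^*\le n_t$ be the number for whom the collision would be relevant. Then $E[\ell]=E\sum_tn_t^*/(n-t)$.

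For any $\nu>0$, the steps with $n_t\le\nu$ contribute at most $\nu\log(eN)$. At the other steps,

$$\frac{n_t^*}{n-t}\le\frac{n_t^*}{\nu}\,P(\chi_t=1\mid I_0,\dots,I_{t-1}).$$

When $\chi_t=1$ the school fills, and all $n_t^*$ students switch. Hence $\sum_t\chi_tn_t^*\le2wK$, and $E[\ell]\le\nu\log(eN)+2wK/\nu$. Optimizing over $\nu$, and also using $\ell\le T$ and the proof of Proposition 3.2, gives $E[\ell]\lesssim_A\kappa_*$.

By the restart property, the expected number of relevant collisions after any given one obeys the same bound. Thus $E[\ell_i^2]\lesssim_A\kappa_*E[\ell_i]$, which proves (8).

*Step 2: quadratic forms.* Let $M$ be symmetric with $\|M\|_{op}\le1$, and let $\xi^{(i)}$ be $\xi$ after $U_i$ is redrawn. Then

$$\big|\xi'M\xi-\xi^{(i)\prime}M\xi^{(i)}\big|\le\|\xi-\xi^{(i)}\|_1\big(\|M\xi\|_\infty+\|M\xi^{(i)}\|_\infty\big).$$

Comparing both lotteries with the one that omits $i$ gives $\|\xi-\xi^{(i)}\|_1\le2(1+\ell_i+\ell_i')/\underline\pi$, where $\ell_i'$ has the same law as $\ell_i$. The rows of $M$ have norm at most one. By (7) and the proof of Corollary 3.1, $\|M\xi\|_\infty\lesssim_A\log^{3/2}N$ except with probability $KN^{-7}$. Always $|\xi'M\xi|\le K/\underline\pi^2$. The Efron–Stein inequality and (8) now give

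$$\operatorname{Var}(\xi'M\xi)\lesssim_AN\kappa_*\log^3N. \tag{9}$$

*Step 3: the estimator.* Put $\hat Y_k=(1+\xi_k)Y_k$. Then $\widehat V=\hat Y'M\hat Y/K^2$, where $M$ has entry $1$ for pairs in the same cell, $0$ on $\mathcal E$, and $b_{kk'}/(1+v_{kk'})$ for other pairs, with $\pi_k\sum_{k':(k,k')\in\mathcal E}|b_{kk'}|$ added to its $k$th diagonal entry.

For pairs in different cells and outside $\mathcal E$,

$$|M_{kk'}-v_{kk'}|\le\frac{v_{kk'}^2+1/(C-1)}{\gamma}.$$

On $\mathcal E$ we have $|v_{kk'}|\ge1-\gamma$, so both $|v_{kk'}|$ and $|b_{kk'}|$ are $\lesssim_Av_{kk'}^2$. Finally, $|v_{kk'}|\le1/\underline\pi$, $\sum_{k'}v_{kk'}^2\le\|V\|_{op}v_{kk}$ and $K/(C-1)\le2\bar n$. The absolute row sums of $M-V$ are thus $\lesssim_A\bar n+\|V\|_{op}$. Corollary 3.1 gives $\|M\|_{op}\lesssim_A\bar n+\log N$.

Expand $\hat Y'M\hat Y$ into a constant, a linear form in $\xi$ and a quadratic form in $\xi$. Apply Corollary 3.1 to the linear form and (9) to the quadratic form. ∎

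For the normal approximation, let $\Delta_jF$ be the change in $F$ when $U_j$ is replaced by an independent copy. Let $\theta_{jk}=P(\Delta_j\Delta_kF\ne0)$ for distinct students $j,k$, and let $\theta_{jj}=1$.

**Lemma B.2.** *Let $p\ge4$ and $\lambda=\max_j\|\Delta_jF\|_p$. Then*

$$d_W\Big(\frac{F-EF}\sigma,\mathcal N(0,1)\Big)\lesssim\frac{\lambda^3}{\sigma^3}\sum_{j,k}\theta_{jk}^{1-3/p}.$$

*Proof.* Put $\tilde F=(F-EF)/\sigma$. By Stein's lemma, it suffices to bound $|E[\tilde Fg(\tilde F)-g'(\tilde F)]|$ over functions $g$ whose derivative is bounded and $2$-Lipschitz.

Let $A_j=F-E[F\mid U_{-j}]$ and $M_j=E[A_j\mid U_1,\dots,U_j]$. Both have $L^p$ norm at most $\lambda$. We have $F-EF=\sum_jM_j$, and $M_j$ has mean zero given $U_{-j}$. Since $\tilde F-A_j/\sigma$ does not depend on $U_j$,

$$E[\tilde Fg(\tilde F)]=\frac1\sigma\sum_jE\big[M_j\{g(\tilde F)-g(\tilde F-A_j/\sigma)\}\big].$$

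By Taylor's theorem, this is within $N\lambda^3/\sigma^3$ of $E[\Gamma g'(\tilde F)]/\sigma^2$, where $\Gamma=\sum_jM_jA_j$. As $E[\Gamma]=\sigma^2$, it remains to bound $\operatorname{Cov}(\Gamma,g'(\tilde F))/\sigma^2$.

Let $M_k'$ be the martingale differences of $g'(\tilde F)$, defined in the same way as the $M_j$. Then $\|M_k'\|_p\le2\lambda/\sigma$. With a superscript $(k)$ denoting that $U_k$ has been redrawn,

$$\operatorname{Cov}(\Gamma,g'(\tilde F))=\sum_kE[M_k'(\Gamma-\Gamma^{(k)})]=\sum_{j,k}E\Big[M_k'\big\{(M_j-M_j^{(k)})A_j+M_j^{(k)}(A_j-A_j^{(k)})\big\}\Big].$$

Define $p'$ by $1/p'=1-2/p$. For $j\ne k$, each of $M_j-M_j^{(k)}$ and $A_j-A_j^{(k)}$ is zero or a conditional expectation of $\Delta_j\Delta_kF$. Its $L^{p'}$ norm is therefore at most $\|\Delta_j\Delta_kF\|_{p'}\le2\lambda\theta_{jk}^{1-3/p}$. For $j=k$, the same bound follows from the triangle inequality. Hölder's inequality with exponents $(p,p,p')$ completes the proof. ∎

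**Lemma B.3.** $\displaystyle\sum_{j\ne k}\theta_{jk}\le4\sum_sd_s(d_s-1)$.

*Proof.* Let $\nabla_{jk}=F-F^{-j}-F^{-k}+F^{-jk}$, where superscripts denote deleted students. Then $\Delta_j\Delta_kF=\Delta_j\Delta_k\nabla_{jk}$, so $\theta_{jk}\le4P(\nabla_{jk}\ne0)$. We may sum over pairs of lottery positions in place of pairs of students.

Fix two positions. Let $X_0$ and $X_0'$ be their occupants, in order, and let $I_1,\dots,I_{N-2}$ be the other students. The base run now serves only the $I_t$. Suppose $a$ of them precede $X_0$ and $b\ge a$ precede $X_0'$.

Run two carriers by the rule of Appendix A. The first is active at steps $t>a$ and the second at steps $t>b$, and an inactive carrier does not change. If $I_t$ collides with both active carriers, she replaces only the first. Let $J_t$ be the replaced carrier, or $I_t$ if there is none.

Each step is an involution on the triple $(X_{t-1},X_{t-1}',I_t)$, followed by a fixed reordering. As in Lemma A.1(b), the order $(J_1,\dots,J_t,X_t,X_t',I_{t+1},\dots)$ is uniform. So given $(X_t,X_t')=(i,i')$, the sequence $S_1,\dots,S_t$ is distributed as in the lottery without $i$ and $i'$.

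Let $t^*$ be the first $t\ge b$ at which the two carriers demand the same school at $q_t$. Suppose there is no such time. Then no student collides with both active carriers, and neither carrier ever occupies a seat at the school the other demands. The induction in Lemma A.1(a) applies to the two chains together. Each $I_t$ is displaced in at most one of the two runs with a single added student, and in the run with both she receives that displaced assignment, or $S_t$ if there is none. The two added students also receive the same options as when added alone. Hence $\nabla=0$.

It remains to bound $P(t^*<\infty)$. If $t^*=t>b$, then $X_t$ and $X_t'$ demand a common school at $q_t$ but not at $q_{t-1}$. This is because a new carrier has the same demand at $q_{t-1}$ as the carrier she replaces.

In a lottery without $i$ and $i'$, the times $t\ge b$ at which both demand a given school form an interval. The number of times at which such an interval begins is at most the number of schools they both list. Summing over $t$ and $(i,i')$ gives

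$$P(t^*<\infty)\le\frac{\sum_sd_s(d_s-1)}{N(N-1)}.$$

There are $N(N-1)$ ordered pairs of positions. ∎

**Proof of Proposition 5.1.** Take $p=3\log N$. We have $|\Delta_jF|\le2\|f\|_\infty(1+T_j+T_j')$, where $T_j'$ has the same law as $T_j$. Proposition 3.2 then gives $\lambda\lesssim\|f\|_\infty L^2\log^3N$. For $\theta\in[0,1]$, we have $\theta^{1-1/\log N}\le e(\theta+1/N)$. By Lemma B.3, $\sum_{j,k}\theta_{jk}^{1-3/p}\lesssim N\bar d$. Apply Lemma B.2. ∎

**Proof of Corollary 5.1.** Proposition 4.1 gives $\operatorname{sd}(\widehat V)=o(1/N)$ and $E[\widehat V]\ge\operatorname{Var}(\hat\tau)$. Part 1 follows from Chebyshev's inequality. For part 2, apply Proposition 5.1 to $F=K\hat\tau$. Here $\|f\|_\infty\le\bar Y/\underline\pi$, and $\sigma^2/N$ is bounded away from zero. Slutsky's lemma gives the coverage statements. ∎

**Proof of Proposition 5.2.** There are two groups, $A$ and $B$, of $2n$ students each. Let $g=\lfloor\sqrt n/\log^2n\rfloor$. Choose multiples $n_A,n_B$ of $g$ with $n_A=n+\sqrt n+o(\sqrt n)$ and $n_B=n+o(\sqrt n)$.

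For group $A$, set $m_1=n_A/g$ and $m_{a+1}=\lceil7\sqrt{m_a\log n}\rceil$. Stop at the first $r$ with $m_{r+1}\le100\log n$, so that $r=O(\log\log n)$. Give the group $r$ layers of $g$ schools, with $m_a-m_{a+1}$ seats at each school in layer $a$. Build separate layers for group $B$ in the same way. Finally, add $g$ shared schools with $q=\lceil\epsilon\log^2n\rceil$ seats each, where $\epsilon>0$ is a small constant. Note that $gq\sim\epsilon\sqrt n$.

Each student lists one school from each layer of her group, in order, followed by one shared school. For now, draw all these choices independently and uniformly.

Consider the first $n_A$ students of group $A$. If they fill layers $1,\dots,a-1$, then exactly $gm_a$ of them reach layer $a$, and their choices there are independent of which students these are. Each school in layer $a$ thus receives a binomial number with mean $m_a$. By Chernoff's bound, it fails to fill with probability at most $n^{-24}$. Further Chernoff bounds show that the following hold with probability at least $1-n^{-20}$ for large $n$, together with their counterparts for $B$:

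- The first $n_A$ students of $A$ fill all of that group's schools, and at most $100g\log n=o(gq)$ of them reach the shared schools.
- The next $2gq$ students of $A$ include at least $q$ applicants to each shared school.
- Every school is listed by at most $8n/g$ students.

We can therefore fix lists for which these statements hold with probability at least $1-n^{-20}$ over the lottery.

Let $F$ be the number of students in $A$ who obtain a seat. On the event above, $F$ is a constant plus $gq\,\Xi$, where $\Xi\in[0,1]$ is the fraction of shared seats taken by $A$. The complementary event has a negligible effect on the mean and variance of $F$.

If the $(n_A+2gq)$th student of $A$ precedes the $n_B$th student of $B$, then $\Xi=1-o(1)$. If the $(n_B+2gq)$th student of $B$ precedes the $n_A$th student of $A$, then $\Xi=o(1)$. The number of $A$ students among the first $2n+O(\sqrt n)$ is hypergeometric, with variance $(1+o(1))n/4$. By the hypergeometric central limit theorem, the probabilities of these two events tend to $\Phi(-1-2\epsilon)$ and $\Phi(1-2\epsilon)$.

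For small $\epsilon$, the variable $\Xi$ is thus close to a Bernoulli variable with mean $\Phi(-1)\in(0.158,0.159)$. For that variable, the value $1$ lies more than $2.29$ standard deviations above the mean. Fixing $\epsilon$ small enough gives both $\sigma^2\asymp n$ and the stated probability. ∎

**Proof of Proposition 6.1.** Let $\omega(r)=\log^2(eN/r)$ and $\Omega_i(x)=\sum_sf_i(s)^2E_x[\omega(r_{is})]$. In a residual market $x$ with $n$ students, group the steps according to the integer $l\ge0$ for which $2^l\le\log(eN/(n-t))<2^{l+1}$. Lemma A.3(a) gives

$$\sum_{t<n}\frac{D_t}{\omega(n-t)}\lesssim E[H^2]\sum_{l\ge0}2^{-l}\lesssim E[H^2].$$

By (1), $\sum_{t<n}\omega(n-t)E[G_t^2]+E[G_n^2]\le5n^{-1}\sum_{i\in x}\Omega_i(x)$. Weighted Cauchy–Schwarz therefore gives (5) with right side $\sum_{i\in x}\Omega_i(x)$.

When a student other than $i$ is served, $r_{is}$ either stays the same or is reset to $N$. Thus $\Omega_i$ does not increase in expectation, and Lemma B.1 applies with $c_i$ a constant multiple of $\Omega_i$. The rest of the proof of Proposition 3.1 is unchanged. ∎

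**Proof of Corollary 6.1.** Within a tier, the chain evolves as in the market consisting of the current carrier and the unserved students of that tier. By the proof of Proposition 3.2, the expected number of further collisions after any history is at most $J\kappa$. The tail bound follows as before. The variance bound follows from $|\Delta_jF|\le2\|f\|_\infty(1+T_j+T_j')$ and the Efron–Stein inequality. ∎
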